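# A Law of Stable Neighborliness for Embedded Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding of a $d$-dimensional manifold in $\mathbb R^p$ is *$n$-neighborly* if any $n$ of its points form the contact set of a supporting hyperplane. It is *stably* so if this property survives small perturbations. Vassiliev introduced the least dimension $p$ in which stable embeddings exist and proved a lower bound of about $2nd$. We determine the order of this dimension whenever $n$ is at most polynomial in $d$: for each integer $t\ge1$ and $d^{t-1}\le n\le d^t$, it is $\Theta_t(nd^t+n^{2+1/t})$. In particular, it is $\Theta(nd+n^3)$ for $n\le d$. For fixed $d$, it is linear in $n$. The construction turns a span test from the theory of data reconstruction into a supporting hyperplane. The lower bound comes from lattices of colliding points.

## 1 Introduction

> *How many features are needed to single out any $n$ points by a hyperplane, even when the features are slightly wrong?*

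On the line, the answer is classical: the moment curve $(x,x^2,\dots,x^{2n})$ works, and fewer than $2n$ features do not. In 1982, Perles asked for the smallest Euclidean space containing an $n$-neighborly manifold of dimension $d$ (see [6]). Vassiliev [13] studied the stable version, in which all nearby embeddings must also be neighborly. His lower bound has the order $nd$ suggested by counting the coordinates of $n$ points. We know of no better published lower bound for this version, and of no published upper bound polynomial in $n$ and $d$.

Our approach comes from Iurada, Bombari, Tommasi and Mondelli [5]. They show that, with $p\gg nd$ random features, the *span* of the feature vectors of $n$ samples identifies the samples. They test membership in this span by the residual of an orthogonal projection.

The squared residual is nonnegative, vanishes at the samples, and is linear in the pairwise products of the features. It is therefore a candidate supporting hyperplane. Two obstacles remain. Taking all products of $nd$ features costs $n^2d^2$ coordinates. Also, when samples nearly coincide, the residual is so flat that a tiny perturbation can make it negative.

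We overcome the first obstacle by running the test on many small blocks of features. The second is intrinsic, and it leads to the following law:

> *For $d^{t-1}\le n\le d^t$, stable neighborliness takes order $nd^t+n^{2+1/t}$ features.*

The paper makes three contributions.

- Theorem 1 gives a stably $n$-neighborly embedding of every compact $d$-manifold in dimension $O_t(nd^t+n^{2+1/t})$.
- Theorem 2 gives a lower bound by a lattice-point count. It matches Theorem 1 throughout the range $d^{t-1}\le n\le d^t$.
- Theorem 3 treats fixed $d$ and growing $n$. The dimension is then linear in $n$, with a coefficient exponential in $d$.

The count $nd$ thus gives the right order up to $n\approx\sqrt d$, but it is too small by a factor of order $d$ at $n=d$.

## 2 Related work

**Neighborly manifolds.** For Perles's problem without stability, Kalai and Wigderson [6] proved the upper bound $2n(n-1)d$. A dimension count gives a lower bound of order $nd$. Their embedding is in general unstable (Remark 1). Vassiliev's topological argument [13] gives the asymptotic lower bound $2nd-d$ for stable embeddings. Leroux and Rademacher [8] study a variant that concerns only generic point sets. Both [6] and [8] obtain supporting hyperplanes from squares of polynomials.

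**Span tests and duplicates.** The span test is our starting point from [5], although we use none of the theorems proved there. That work identifies near-duplicate points as a difficulty and handles them for $n=2$ by a Taylor expansion. Projection residuals also underlie the MUSIC algorithm [12]. Poon and Peyré [10] study dual certificates for colliding spikes in several dimensions.

**Algebraic tools.** We treat collisions through limits of spans, as Buczyński, Januszkiewicz, Jelisiejew and Michałek [2] do for $k$-regular maps. Ideals of colength $n$ can form families of dimension much larger than $nd$, as Iarrobino [4] discovered. Making a polynomial nonnegative by adding a large sum of squares is Hilbert's method [11]. Our remainder estimate is of the kind used in Kergin interpolation [7].

## 3 Problem setup

**Notation.** Let $\Omega=[-1,1]^d$ and $\mathcal P=\mathbb R[x_1,\dots,x_d]$. The space $\mathcal P_k$ of polynomials of degree at most $k$ carries the inner product in which monomials are orthonormal. We write $P_L$ for the orthogonal projector onto a subspace $L$, and $P_L^\perp=I-P_L$. The set $\mathbb N$ contains $0$.

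A map $\Phi:M\to\mathbb R^p$ is *$n$-neighborly* if, for every $n$-element set $S\subset M$, some affine function $a$ satisfies
$$a\circ\Phi=0\ \text{ on }S,\qquad a\circ\Phi>0\ \text{ on }M\setminus S.\tag{1}$$
It is *stably $n$-neighborly* if all smooth maps in some $C^\ell$-neighborhood of $\Phi$ are $n$-neighborly. Let $\Delta(M,n)$ be the least $p$ admitting a smooth, stably $n$-neighborly embedding of $M$.

**Assumption 1 (Manifold).** *$M$ is a compact smooth manifold of dimension $d\ge1$, possibly with boundary.*

Our bounds depend on $M$ only through $d$. They therefore apply to both the best and the worst manifold of each dimension.

**Assumption 2 (Perturbations).** *The order of the topology satisfies $2n\le\ell\le\infty$.*

This covers every order for which stable embeddings exist. Indeed, a $C^{2n-1}$-small perturbation makes $\Phi$ equal to its Taylor polynomial of degree $2n-1$ on a small coordinate ball. On a segment in that ball, a nonnegative polynomial of this degree with $n$ interior zeros vanishes identically, which violates (1).

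## 4 Main results

We begin with the construction.

**Theorem 1.** *Under Assumptions 1 and 2, for all integers $n,t\ge1$,*
$$\Delta(M,n)\le 30\cdot4^t\,nd^t+270\,n^{2+1/t}.$$

For $t=1$ the bound is $O(nd+n^3)$. When $1\ll n\ll d$, this improves on [6] even without the requirement of stability. The full proof is in Appendix B.

*Proof sketch.* Take blocks $\varphi_1,\dots,\varphi_N$, each consisting of $2n$ random polynomials. For a set $S$, test in each block whether $\varphi_j(x)$ lies in an $n$-dimensional space containing $\varphi_j(S)$. The sum of the squared residuals uses only products within blocks.

Points outside $S$ may pass all the tests. However, once $Nn^2$ exceeds the number of parameters of an ideal of colength about $2n$, fewer than $2n$ points pass, counted with multiplicity. A further group of random features then removes the spurious points. The same features correct any small perturbation up to an error dominated by a squared residual, uniformly as the points collide. ∎

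The next result shows that the cost of collisions cannot be avoided.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For $w\in(0,\infty)^d$, put $B_\tau=\{\alpha\in\mathbb N^d:w\cdot\alpha<\tau\}$. If $|B_1|\le n$, then $\Delta(M,n)\ge|B_2|$. In particular, if $t\ge1$ is an integer and $d^{t-1}\le n\le d^t$, then*
$$\Delta(M,n)\ge\max\left\{\frac{nd^t}{(2t)!},\ \frac{n^{2+1/t}}{2^{2t+1}(2t+1)!}\right\}.\tag{2}$$

*Proof sketch.* Place points on a shrinking copy of $B_1$. Their supporting functions converge to a nonzero, nonnegative function whose Taylor coefficients indexed by $B_2$ all vanish. Unless affine functions of $\Phi$ realize every choice of these coefficients, a rank-one perturbation destroys all such functions. Appendix C gives the details. ∎

Together, Theorems 1 and 2 give
$$\Delta(M,n)=\Theta_t\big(nd^t+n^{2+1/t}\big)\qquad\text{for }d^{t-1}\le n\le d^t.$$
The first regimes are as follows.

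| Range of $n$ | $[1,d^{1/2}]$ | $[d^{1/2},d]$ | $[d,d^{4/3}]$ | $[d^{4/3},d^2]$ | $[d^2,d^{9/4}]$ | $[d^{9/4},d^3]$ |
|---|---|---|---|---|---|---|
| Order of $\Delta$ | $nd$ | $n^3$ | $nd^2$ | $n^{5/2}$ | $nd^3$ | $n^{7/3}$ |

**Remark 1 (Instability of ridge embeddings).** Suppose each coordinate of $\Phi:\Omega\to\mathbb R^p$ is a function of one of $R$ linear forms. Its cubic Taylor terms at the origin span at most $R$ dimensions. For $n=d+1$, Lemma C.3 with $w=(\frac12,\dots,\frac12)$ shows that stability requires $R\ge\binom{d+2}{3}$. The construction of [6] has this form with $R=O(nd)$, so it is unstable for $n=d+1$ and large $d$.

When $d$ is fixed, smaller families of products suffice.

**Theorem 3.** *Under Assumptions 1 and 2, $\Delta(M,n)=\Theta_d(n)$. More precisely,*
$$\liminf_{n\to\infty}\frac{\Delta(M,n)}n\ge2^d,\qquad \Delta(\Omega,n)\le\big((d+1)2^d+6d+2\big)n.$$
*The upper bound holds for every $M$ with $2d+1$ in place of $d$.*

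The proof, in Appendix D, replaces the random blocks by powers of random functions.

## 5 Conclusions

Applying the span test of [5] block by block gives stably neighborly embeddings of optimal order in every polynomial regime. A variant gives the optimal order in fixed dimension. In both cases, the cost is set by the number of Taylor coefficients that $n$ colliding zeros can force a nonnegative function to lose.

Our constants depend on $t$ or on $d$. We therefore do not determine the order uniformly when $d$ grows and $n$ is superpolynomial in $d$. It remains open whether the best lattice-point bound in Theorem 2 is always sharp up to an absolute constant.

## References

1. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
2. J. Buczyński, T. Januszkiewicz, J. Jelisiejew, M. Michałek. Constructions of $k$-regular maps using finite local schemes. *J. Eur. Math. Soc.* 21, 2019.
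3. D. Cox, J. Little, D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, 4th ed., 2015.
4. A. Iarrobino. Reducibility of the families of 0-dimensional schemes on a variety. *Invent. Math.* 15, 1972.
5. L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
6. G. Kalai, A. Wigderson. Neighborly embedded manifolds. *Discrete Comput. Geom.* 40:319–324, 2008.
7. P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29, 1980.
8. B. Leroux, L. Rademacher. Algebraic $k$-sets and generally neighborly embeddings. arXiv:1912.03875.
9. L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.
10. C. Poon, G. Peyré. Multidimensional sparse super-resolution. *SIAM J. Math. Anal.* 51, 2019.
11. B. Reznick. On Hilbert's construction of positive polynomials. arXiv:0707.2156.
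12. R. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34, 1986.
13. V. A. Vassiliev. On $r$-neighborly submanifolds in $\mathbb R^N$. *Topol. Methods Nonlinear Anal.* 11, 1998; arXiv:1407.7240.

## A Additional notation and preliminaries

Fix a monomial order that refines total degree. A *staircase* is a finite set $B$ of monomials closed under taking divisors. The monomials outside $B$ span an ideal $J_B$. We call its minimal monomial generators the *corners* of $B$.

The *colength* of an ideal $\mathfrak a\subset\mathcal P$ is $\dim\mathcal P/\mathfrak a$. If it is finite, the monomials that are not leading monomials of elements of $\mathfrak a$ form a staircase $B$, which is a basis modulo $\mathfrak a$. The ideal is generated by polynomials
$$g-\sum_{b\in B,\ b<g}c_{g,b}\,b,\tag{3}$$
one for each corner $g$ [3].

**Lemma A.1.** *Let $B$ be a staircase of size $k\ge1$ with $\gamma$ corners. Its elements have degree less than $k$, and its corners have degree at most $k$. For every $t\ge1$,*
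$$\gamma\le dk,\qquad 1+\gamma\le\binom{d+t}t+k^{1+1/t},\qquad \dim\mathcal P/J_B^2\le\min\{k(1+\gamma),\,2^dk\}.$$

*Proof.* A monomial of degree $s$ has at least $s+1$ divisors, and each corner is a variable times an element of $B$. This proves the degree bounds and $\gamma\le dk$.

At most $\binom{d+t}t-1$ corners have degree at most $t$. For $s>t$, encode the corners of degree $s$ as a set $A_s$ of nondecreasing $s$-tuples of variable indices. Deleting any entry gives the code of an element of $B$ of degree $s-1$. If $B$ has $k_{s-1}$ such elements, the Loomis–Whitney inequality [9] gives
$$|A_s|^{s-1}\le\prod_{i=1}^s|\pi_i(A_s)|\le k_{s-1}^{\,s},$$
where $\pi_i$ deletes entry $i$. Hence $\sum_{s>t}|A_s|\le\sum_s k_{s-1}^{1+1/t}\le k^{1+1/t}$.

A monomial outside $J_B^2$ either lies in $B$ or is a corner times an element of $B$. Also, $x^\alpha\notin J_B^2$ implies $x^{\lfloor\alpha/2\rfloor}\in B$. These two observations give the last bound. ∎

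We use standard facts about semialgebraic sets [1]. First-order definitions preserve semialgebraicity, and images and closures do not increase dimension. Fiberwise dimension counting gives the following principle.

**(GP)** If $Z\subset Y\times\mathbb R^m$ is semialgebraic and each fiber $Z_y$ has codimension greater than $\dim Y$, then almost every point of $\mathbb R^m$ lies in no fiber.

Recall also that the $a\times b$ matrices of rank at most $r\le\min(a,b)$ have codimension $(a-r)(b-r)$.

We say that $h\in(\mathcal P_{2n})^q$ *complements* a subspace $E$ if $E+\operatorname{span}\{h_1,\dots,h_q\}=\mathcal P_{2n}$.

**Lemma A.2.** *Let $(E_y)_{y\in Y}$ be a semialgebraic family of subspaces of $\mathcal P_{2n}$ of codimension at most $\Lambda$. If $q\ge\Lambda+\dim Y$, then almost every $h$ complements every $E_y$.*

*Proof.* If $E_y$ has codimension $\kappa\ge1$, failure means that the $q\times\kappa$ matrix of $h$ modulo $E_y$ has rank less than $\kappa$. This has codimension $q-\kappa+1>\dim Y$. Apply (GP). ∎

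## B Proof of Theorem 1

We first work on $\Omega$. Let $\psi(x)$ be the vector of monomials of degree at most $n$, so that $f(x)=\langle f,\psi(x)\rangle$ for $f\in\mathcal P_n$. For a subspace $U\subset\mathcal P_n$, set
$$\rho_U(x)=\|P_U\psi(x)\|_2^2,\qquad U^2=\operatorname{span}\{ff':f,f'\in U\}\subset\mathcal P_{2n}.$$

For an $n$-element set $S=\{z_1,\dots,z_n\}\subset\Omega$, let $U_S\subset\mathcal P_n$ consist of the polynomials vanishing on $S$. It has codimension $n$. The function $\rho_S:=\rho_{U_S}$ is the squared distance from $\psi(x)$ to the span of $\psi(S)$.

The polynomials
$$\prod_{i=1}^n(x-z_i)_{l_i},\qquad l_1,\dots,l_n\in\{1,\dots,d\},\tag{4}$$
belong to $U_S$ and have bounded norms. Applying Cauchy–Schwarz to each and summing their squares gives
$$\prod_{i=1}^n\|x-z_i\|_2^2\le C\rho_S(x).\tag{5}$$
Thus $\rho_S$ vanishes exactly on $S$. Here and below, constants may depend on $n$, $d$ and the features, but not on $S$.

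Let $\mathcal U$ be the closure of $\{U_S\}$ in the Grassmannian. It is compact and semialgebraic, and its dimension is at most $nd$.

**Lemma B.1.** *For each $U\in\mathcal U$, the monomials of degree at most $n$ that are not leading monomials of elements of $U$ form a staircase $B$ of size $n$. The codimension of $U^2$ in $\mathcal P_{2n}$ is at most $\dim\mathcal P/J_B^2$.*

*Proof.* Write $U=\lim U_{S_k}$, where the points of $S_k$ also converge. The polynomials (4) and their limits show that
$$U_{S_k}+\mathcal P_{n-1}=U+\mathcal P_{n-1}=\mathcal P_n.$$
So $U_{S_k}\cap\mathcal P_{n-1}$ and $U\cap\mathcal P_{n-1}$ have the same dimension. Every subsequential limit of the former lies in the latter, and hence equals it. The inclusions $x_l(U_{S_k}\cap\mathcal P_{n-1})\subset U_{S_k}$ therefore pass to $U$. Since the order refines degree, $B$ is closed under taking divisors. Its size is $\operatorname{codim}U=n$.

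A monomial of $J_B^2$ of degree at most $2n$ has the form $gg'm$, where $g,g'$ are corners and have degree at most $n$. Distributing the variables of $m$ writes it as a product of two monomials of $J_B$, each of degree at most $n$. Both are leading monomials of elements of $U$, so their product is the leading monomial of an element of $U^2$. ∎

For a function or vector-valued map on $\Omega$, write $\|\cdot\|_*$ for the $C^{2n}$ norm.

**Lemma B.2.** *Suppose $h\in(\mathcal P_{2n})^q$ complements $U^2$ for every $U\in\mathcal U$. There are $C,\delta>0$ with the following property. If $\|\tilde h-h\|_*\le\delta$, then for every $S$ and every $e\in C^{2n}(\Omega)$, some $\theta\in\mathbb R^q$ satisfies*
$$|e-\theta^\top\tilde h|\le C\|e\|_*\,\rho_S\quad\text{on }\Omega.$$

*Proof.* For $z\in\Omega$ and $f\in C^s(\Omega)$, we have
$$f(x)=f(z)+\sum_l(x-z)_l f_l(x),\qquad f_l(x)=\int_0^1\partial_lf\big(z+\sigma(x-z)\big)\,d\sigma,$$
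with $\|f_l\|_{C^{s-1}}\le\|f\|_{C^s}$. Apply this identity $2n$ times, starting from $e$ and using the points $z_1,z_1,\dots,z_n,z_n$. This produces a linear map $K_S:C^{2n}(\Omega)\to\mathcal P_{2n-1}$, bounded uniformly in $S$. By (5),
$$|e-K_Se|\le C\|e\|_*\prod_i\|x-z_i\|_2^2\le C'\|e\|_*\rho_S.$$

Next, consider the linear map
$$(\theta,A)\longmapsto\theta^\top h+(P_U\psi)^\top A\,(P_U\psi)\in\mathcal P_{2n},$$
where $A$ is a constant matrix. It is onto and depends continuously on $U\in\mathcal U$. By compactness, its pseudoinverse is uniformly bounded. Apply the pseudoinverse at $U_S$ to $K_Se$. The quadratic term is at most $\|A\|_{\rm op}\rho_S$ in absolute value. We obtain uniformly bounded linear maps $T_S:C^{2n}(\Omega)\to\mathbb R^q$ with
$$|e-(T_Se)^\top h|\le C\|e\|_*\rho_S.\tag{6}$$

Finally, put $\eta=\tilde h-h$. For small $\delta$, the map $\theta\mapsto T_S(e-\theta^\top\eta)$ is a $\frac12$-contraction for every $S$. Its fixed point satisfies $\|\theta\|_2\le C\|e\|_*$. Applying (6) to $e-\theta^\top\eta$ proves the claim. ∎

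**Lemma B.3.** *Let $\Phi:\Omega\to\mathbb R^p$ be smooth, with a map $h$ as in Lemma B.2 among its coordinates. Suppose that every sequence of $n$-element sets has a subsequence $(S_k)$ for which there are affine functions $a_k$ with bounded coefficients and smooth functions $G_k$ such that*
$$G_k|_{S_k}=0,\qquad G_k\ge\tfrac12\rho_{S_k},\qquad\|a_k\circ\Phi-G_k\|_*\to0.\tag{7}$$
*Then every map sufficiently $C^{2n}$-close to $\Phi$ is $n$-neighborly.*

*Proof.* Otherwise, there are maps $\Phi_k\to\Phi$ and sets $S_k$ for which (1) fails. Pass to a subsequence satisfying (7). Then $e_k=a_k\circ\Phi_k-G_k$ tends to zero in $C^{2n}$.

Let $h^{(k)}$ be the coordinates of $\Phi_k$ corresponding to $h$. For large $k$, Lemma B.2 gives $\theta_k$ with $|e_k-\theta_k^\top h^{(k)}|\le\frac14\rho_{S_k}$. The function $a_k\circ\Phi_k-\theta_k^\top h^{(k)}$ is affine in $\Phi_k$, vanishes on $S_k$, and is at least $\frac14\rho_{S_k}$. It satisfies (1), a contradiction. ∎

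We now define the blocks. Put
$$\Lambda=\left\lfloor(2n+1)\left(\binom{d+t}t+(2n+1)^{1+1/t}\right)\right\rfloor,\qquad N=\lfloor\Lambda/n^2\rfloor+1.$$
Then $nd\le\Lambda$, $n^2\le\Lambda$ and $\Lambda<Nn^2\le2\Lambda$.

Draw $\varphi_1,\dots,\varphi_N\in(\mathcal P_{2n})^{2n}$ with independent standard Gaussian coefficients. Let $\mathcal L$ be the set of tuples $L=(L_1,\dots,L_N)$ of $n$-dimensional subspaces of $\mathbb R^{2n}$. It is compact and has dimension $Nn^2$. Define the vector of residuals
$$r_L=\big(P_{L_1}^\perp\varphi_1,\dots,P_{L_N}^\perp\varphi_N\big),$$
and let $\mathfrak a_L\subset\mathcal P$ be the ideal generated by its entries.

**Lemma B.4.** *Almost surely, for every $L\in\mathcal L$, the ideal $\mathfrak a_L$ has colength less than $2n$, and $\mathfrak a_L^2$ has colength at most $\Lambda$.*

*Proof.* Suppose $\mathfrak a_L$ has colength at least $2n$, possibly infinite. We first find an ideal $\mathfrak c\supset\mathfrak a_L$ of colength $\kappa\in\{2n,2n+1\}$.

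By Krull's intersection theorem, $\mathfrak a_L$ is the intersection of the ideals $\mathfrak a_L+\mathfrak m^s$, over all maximal ideals $\mathfrak m$ and all $s\ge1$. Each has finite colength, so some finite intersection has finite colength at least $2n$. The composition factors of the resulting quotient are $\mathbb R$ or $\mathbb C$, of real dimension one or two. A composition series therefore provides $\mathfrak c$.

Let $B$ be the staircase of $\mathfrak c$. By Lemma A.1, $B\subset\mathcal P_{2n}$, and the generators (3) involve at most $\Lambda$ coefficients $c_{g,b}$.

For an *arbitrary* vector $c$ of such coefficients, define a linear map $R_c:\mathcal P_{2n}\to\operatorname{span}B$ as follows. Put $R_cb=b$ for $b\in B$. For each other monomial $m$, fix a corner $g$ dividing it, and put
$$R_cm=\sum_{b\in B,\ b<g}c_{g,b}\,R_c(bm/g).$$
The recursion terminates because $bm/g<m$. The map $R_c$ is onto and polynomial in $c$. When $c$ comes from $\mathfrak c$, it is reduction modulo $\mathfrak c$.

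For this particular $c$, we have $R_c(\xi^\top\varphi_j)=0$ whenever $\xi\perp L_j$. Hence each $2n\times\kappa$ matrix $R_c\varphi_j$ has rank at most $n$. For any fixed $c$, these rank conditions on $(\varphi_j)$ have codimension
$$Nn(\kappa-n)\ge Nn^2>\Lambda.$$
There are finitely many possible staircases. By (GP), almost surely the conditions hold for no pair $(B,c)$. This proves the first assertion.

If $B'$ is the staircase of $\mathfrak a_L$, then every monomial of $J_{B'}^2$ is the leading monomial of an element of $\mathfrak a_L^2$. Lemma A.1 gives the second assertion, which is trivial when $B'$ is empty. ∎

**Proof of Theorem 1.** Fix blocks satisfying Lemma B.4, and set $q=3\Lambda$. We claim that almost every $h\in(\mathcal P_{2n})^q$ complements all the spaces
$$U^2\quad(U\in\mathcal U),\qquad\mathfrak a_L^2\cap\mathcal P_{2n}\quad(L\in\mathcal L).\tag{8}$$
For the first family, use Lemmas A.1, A.2 and B.1. For the second, let
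$$E_D(L)=\mathcal P_{2n}\cap\{r_L^\top A\,r_L:\ A\text{ has entries in }\mathcal P_D\}.$$
These spaces form a semialgebraic family for each $D$, and they increase to $\mathfrak a_L^2\cap\mathcal P_{2n}$. Thus every $L$ belongs to some set $Y_D=\{L:\operatorname{codim}E_D(L)\le\Lambda\}$. Since $\dim Y_D\le2\Lambda$, Lemma A.2 applies to each of these countably many families.

Fix such an $h$, and define the embedding
$$\Phi(x)=\big(x,\ h(x),\ \varphi_1(x)\varphi_1(x)^\top,\dots,\varphi_N(x)\varphi_N(x)^\top\big).$$
Listing each symmetric matrix by its upper triangle gives
$$p=d+3\Lambda+Nn(2n+1)\le10\Lambda.$$

We verify (7). Given sets $S_k$, choose $L^{(k)}\in\mathcal L$ with $\varphi_j(S_k)\subset L_j^{(k)}$ for all $j$. Then $r_k:=r_{L^{(k)}}$ vanishes on $S_k$. Pass to a subsequence along which $U_{S_k}\to U$ and $L^{(k)}\to L$. By (8), there are a vector $\theta$ and a polynomial matrix $A$ with
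$$\theta^\top h=\rho_U+r_L^\top A\,r_L.$$
Choose $\lambda\ge\sup_\Omega\|A\|_{\rm op}$, and set
$$a_k\circ\Phi=\theta^\top h+\lambda\|r_k\|_2^2,\qquad G_k=\rho_{S_k}+r_k^\top(A+\lambda I)r_k.$$
The identity $\|r_k\|_2^2=\sum_j\varphi_j^\top P^\perp_{L_j^{(k)}}\varphi_j$ shows that $a_k$ can be taken linear, with bounded coefficients. The function $G_k$ vanishes on $S_k$ and is at least $\rho_{S_k}$. Finally,
$$a_k\circ\Phi-G_k=(\rho_U-\rho_{S_k})+(r_L^\top A\,r_L-r_k^\top A\,r_k)$$
is a polynomial of bounded degree whose coefficients tend to zero. By Lemma B.3, $\Phi$ is stable in $C^{2n}$, and hence in every finer topology.

For general $M$, use Whitney's theorem to embed it in the interior of a cube of dimension $2d+1$. Functions on $M$ extend to the cube by a linear operator bounded in $C^{2n}$. Every small perturbation of $\Phi|_M$ is therefore the restriction of an $n$-neighborly map. The stated constants follow from $p\le10\Lambda$, $2n+1\le3n$ and $\binom{2d+1+t}t\le(4d)^t$. ∎

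## C Proof of Theorem 2

We use $B_\tau$ both as a set of exponents and as a set of points in $\mathbb R^d$.

**Lemma C.1.** *Let $F$ be a polynomial with exponents in $B_{2\tau}$. If $F\ge0$ on $\mathbb R^d$ and $F$ vanishes on $B_\tau$, then $F=0$.*

*Proof.* The cases $\tau\le0$ and $d=0$ are immediate. We induct on $d$, and then on $\lceil\tau/w_d\rceil$.

The restriction of $F$ to $y_d=0$ vanishes by the first induction. Nonnegativity then gives $F=y_d^2F_1$ with $F_1\ge0$. The polynomial $F_1(y_1,\dots,y_{d-1},y_d+1)$ has exponents in $B_{2(\tau-w_d)}$ and vanishes on $B_{\tau-w_d}$. It is zero by the second induction. ∎

Fix a chart centered at an interior point $x_0\in M$. Let $\mathcal Jf\in\mathbb R^{B_2}$ list the Taylor coefficients of $f$ at $x_0$ with exponents in $B_2$. Write $V_\Phi$ for the space of functions $a\circ\Phi$ with $a$ affine. Assume throughout that $|B_1|\le n$.

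**Lemma C.2.** *If $\Phi$ is smooth and $n$-neighborly, then some nonzero $f\in V_\Phi$ satisfies $f\ge0$ and $\mathcal Jf=0$.*

*Proof.* Put $D_\varepsilon y=(\varepsilon^{w_1}y_1,\dots,\varepsilon^{w_d}y_d)$. For small $\varepsilon$, extend $D_\varepsilon B_1$ to an $n$-element subset of $M$. Neighborliness gives a nonnegative $f_\varepsilon\in V_\Phi$ of unit norm that vanishes on this set. Along a sequence $\varepsilon\to0$, we have $f_\varepsilon\to f$, where $f\ge0$ and $f\ne0$.

Since $V_\Phi$ is finite-dimensional, Taylor's theorem gives, uniformly for bounded $y$,
$$f_\varepsilon(D_\varepsilon y)=\sum_{\alpha\in B_2}(\mathcal Jf_\varepsilon)_\alpha\,\varepsilon^{w\cdot\alpha}y^\alpha+O(\varepsilon^2).$$
Let $m_\varepsilon$ be the largest absolute value of a coefficient in this sum. If $\mathcal Jf\ne0$, then $\varepsilon^2/m_\varepsilon\to0$. A subsequence of $f_\varepsilon(D_\varepsilon y)/m_\varepsilon$ then converges locally uniformly to a nonzero polynomial with exponents in $B_2$. This polynomial is nonnegative on $\mathbb R^d$ and vanishes on $B_1$, contradicting Lemma C.1. ∎

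**Lemma C.3.** *If $\Phi$ is stably $n$-neighborly, then $\mathcal J:V_\Phi\to\mathbb R^{B_2}$ is onto.*

*Proof.* Otherwise, choose a smooth function $c$ on $M$ with $\mathcal Jc\notin\mathcal J(V_\Phi)$. Fix a probability measure $\mu$ with full support, and put
$$z=\int\Phi\,d\mu-\Phi(x_0).$$
For small $\delta>0$, the map $\Phi+\delta cz$ is $n$-neighborly. Lemma C.2 gives a nonzero, nonnegative function
$$f=b_0+b^\top\Phi+\delta(b^\top z)c\qquad\text{with }\mathcal Jf=0.$$
In particular, $f(x_0)=0$, so
$$0<\int f\,d\mu-f(x_0)=(b^\top z)\left(1+\delta\int c\,d\mu-\delta c(x_0)\right).$$
Thus $b^\top z\ne0$. Now $\mathcal Jf=0$ places $\mathcal Jc$ in $\mathcal J(V_\Phi)$, a contradiction. ∎

**Proof of Theorem 2.** For a stable embedding, $\mathcal J$ is onto and has a nonzero kernel on $V_\Phi$. Hence $p+1\ge\dim V_\Phi\ge|B_2|+1$.

To prove (2), recall that the number of monomials of degree at most $s$ in $m-1$ variables lies between $m^s/s!$ and $m^s$.

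First, let $b=\lfloor n/d^{t-1}\rfloor\ge n/(2d^{t-1})$, and take $w=(1/t,\dots,1/t,1/b)$. Then $|B_1|\le bd^{t-1}\le n$. The set $B_2$ contains every $\alpha$ with $\alpha_1+\dots+\alpha_{d-1}\le2t-1$ and $\alpha_d<b/t$. Therefore
$$|B_2|\ge\frac bt\cdot\frac{d^{2t-1}}{(2t-1)!}\ge\frac{nd^t}{(2t)!}.$$

Second, let $m=\lfloor n^{1/t}\rfloor$, so that $n^{1/t}/2\le m\le d$. Give weight $1/(t+1)$ to $m-1$ variables and weight $2$ to the others. Then $B_1$ and $B_2$ consist of the exponents of degree at most $t$ and $2t+1$, respectively, in those $m-1$ variables. Hence $|B_1|\le m^t\le n$ and $|B_2|\ge m^{2t+1}/(2t+1)!$. ∎

## D Proof of Theorem 3

**Lower bound.** Let $s$ be maximal with $\binom{d+s}d\le n$, and give every variable weight $1/(s+1)$. By Theorem 2,
$$\frac{\Delta(M,n)}n\ge\binom{d+2s+1}d\Big/\binom{d+s+1}d,$$
which tends to $2^d$ as $n\to\infty$.

**Residuals.** Draw $g_1,\dots,g_{2d}\in\mathcal P_{2n}$ with independent Gaussian coefficients. For $X=(z_1,\dots,z_n)\in\Omega^n$, with repetitions allowed, put
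$$r_X=\Big(\prod_{i=1}^n\big(g_j-g_j(z_i)\big)\Big)_{j=1}^{2d},\qquad Z_X=\{x\in\Omega:r_X(x)=0\}.$$
Almost surely, $|Z_X|\le2n$ for every $X$. Otherwise, each $g_j$ takes at most $n$ values on one common set of $2n+1$ distinct points. Since $\mathcal P_{2n}$ interpolates arbitrary values on such a set, this condition has codimension $2d(n+1)>(2n+1)d$, and (GP) excludes it. Fix $g_1,\dots,g_{2d}$ with this property.

**Correction features.** Let $Y$ be the closure of the set of pairs $(X,U_S)$, where $X$ enumerates an $n$-element set $S$. It is compact and semialgebraic, of dimension at most $nd$. For $(X,U)\in Y$, let $\mathfrak i$ be the ideal generated by $U$. Let $\mathfrak b$ be the product of $\mathfrak i^2$ and the vanishing ideal of $Z_X$.

By Lemmas A.1 and B.1, $\mathfrak i^2$ has colength at most $2^dn$. Moreover,
$$\mathfrak i^2/\mathfrak b\cong\bigoplus_{y\in Z_X}\mathfrak i^2/\mathfrak m_y\mathfrak i^2,$$
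where $\mathfrak m_y$ is the maximal ideal of $y$. The dimension of each summand is the minimal number of local generators of $\mathfrak i^2$ at $y$. It is one if $y$ is not a zero of $\mathfrak i$. Otherwise, it is at most $dk_y$ by (3) and Lemma A.1, where $k_y$ is the colength of the primary component of $\mathfrak i^2$ at $y$. Since $\sum_yk_y\le2^dn$, the colength of $\mathfrak b$ is at most
$$\Lambda'=(d+1)2^dn+2n.$$

The elements of $\mathfrak b$ are the polynomials $(P_U\psi)^\top A(P_U\psi)$, where $A$ is a polynomial matrix vanishing on $Z_X$. Bound the degree of $A$ and apply Lemma A.2 to the resulting countably many families, as in Appendix B. With $q=\Lambda'+nd$, we obtain $h$ complementing every $\mathfrak b\cap\mathcal P_{2n}$. We may also require $h$ to complement every $U^2$, since these spaces have codimension at most $2^dn$.

**Stability.** Let $\Phi$ consist of $x$, $h$, and the powers $g_j^s$ for $1\le s\le2n$. Its dimension is
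$$d+q+4nd\le\big((d+1)2^d+6d+2\big)n.$$

Given sets $S_k$ with enumerations $X_k$, pass to a subsequence along which $(X_k,U_{S_k})\to(X,U)$. Write
$$\theta^\top h=\rho_U+(P_U\psi)^\top A(P_U\psi),\qquad A|_{Z_X}=0.$$
With $u_k=P_{U_{S_k}}\psi$, set
$$a_k\circ\Phi=\theta^\top h+\lambda\|r_{X_k}\|_2^2,\qquad G_k=\rho_{S_k}+u_k^\top Au_k+\lambda\|r_{X_k}\|_2^2.$$
For fixed $\lambda$, the affine functions $a_k$ have bounded coefficients. Also, $G_k$ vanishes on $S_k$, and $a_k\circ\Phi-G_k\to0$ in $C^{2n}$.

Where $\|A\|_{\rm op}<\frac12$, we have $G_k\ge\frac12\rho_{S_k}$. The rest of $\Omega$ is compact and disjoint from $Z_X$, so $\|r_{X_k}\|_2$ is bounded away from zero there for large $k$. A sufficiently large $\lambda$ therefore gives the same inequality on all of $\Omega$.

This verifies (7), and Lemma B.3 gives stability. The passage to general $M$ is the same as in Appendix B. ∎
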